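# Uniformly-Optimal Rates for the Sparse Iterate of Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal iterate of regularized dual averaging finds sparsity patterns because it thresholds an average of stochastic subgradients. Accelerated dual averaging methods compute this iterate but return a different point. We ask whether the sparse iterate itself can attain the accelerated rate. In the ORDA method of Chen, Lin and Peña it need not converge at all. We show that new averaging coefficients suffice. With one proximal mapping per iteration, the last dual averaging iterate attains the rate $O(\frac{1}{\sqrt N}+\frac{1}{N^2})$ for convex loss and $O(\frac1N+e^{-cN})$ for strongly convex loss. Both rates are uniformly optimal, allow non-smooth losses and Bregman divergences, and require no restarts. For smooth losses, the same iterate recovers the support of the solution, and we prove matching lower bounds on the sample size this requires. We also show that no dual averaging scheme is uniformly optimal at every iteration.

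## 1 Introduction

We study the regularized stochastic optimization problem

$$\min_{x\in\mathcal X}\{\phi(x):=f(x)+h(x)\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex and $f,h:\mathbb R^n\to\mathbb R$ are convex. The regularizer $h$ is known, and the loss $f$ is accessed through stochastic subgradients. Given a norm $\|\cdot\|$ and a Bregman divergence $V$, we assume that for some $L,M,\mu\ge0$, all $x,y\in\mathcal X$ and all $f'(x)\in\partial f(x)$,

$$\mu V(y,x)\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|.\tag{2}$$

After observing stochastic subgradients $G_1,\dots,G_t$ at points $y_1,\dots,y_t$, a regularized dual averaging (RDA) method [20] computes

$$z_t=\arg\min_{x\in\mathcal X}\Big\{\sum_{i=1}^ta_i\big[\langle G_i,x\rangle+h(x)+\mu V(x,y_i)\big]+\gamma_tV(x,x_0)\Big\},\tag{3}$$

with parameters $a_i\ge0$ and $\gamma_t>0$ fixed in advance. We call $z_t$ the *dual averaging iterate*. For an $\ell_1$ regularizer, it averages the noise before thresholding, which is why it produces the right zeros.

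Accelerated methods do not return this point. AC-RDA [20] returns an average of the $z_t$. The optimal RDA method (ORDA) of Chen, Lin and Peña [2] returns the result of a second proximal mapping, which uses only the latest subgradient. In their experiments, Chen, Lin and Peña observe that $z_t$ recovers the sparsity pattern almost perfectly, but they leave it out of their comparison because it has no convergence guarantee. This raises a question: **can the dual averaging iterate itself be an optimal solution of (1)?** We give three answers.

1. **For ORDA, no.** With its parameters for convex loss, the variance of $z_t$ tends to a positive constant on every noisy positive definite quadratic.

2. **With new coefficients, yes.** We introduce *bridged RDA* (BRDA), whose output is exactly of the form (3). For convex loss and noise variance $\sigma^2$,
$$\mathbb E\phi(z_N)-\phi(x^*)\le\frac{\pi^2LV(x^*,x_0)}{N^2}+\frac{\pi(\sigma+M)\sqrt{V(x^*,x_0)}}{\sqrt N}.$$
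For strongly convex loss, it attains the rate of multi-stage ORDA in a single stage, without knowing $\sigma$, $M$ or the initial gap.

3. **At every iteration, no.** Wherever the subgradients are queried, a scheme of the form (3) with nondecreasing $\gamma_t$ loses a polynomial factor at some iteration.

We also prove high probability bounds and a dimension-free bound on the number of false positives in $z_N$. For smooth convex losses, we determine the oracle complexity of exact support recovery up to constants, and show that BRDA attains it.

## 2 Preliminary and Notations

Fix a minimizer $x^*$ of (1), and write $\phi^*=\phi(x^*)$ and $V_*=V(x^*,x_0)$. The divergence is $V(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$, where $\omega$ is differentiable and 1-strongly convex on $\mathcal X$. In [2], $f$ is $\widetilde\mu$-strongly convex and $V(x,y)\le\frac\tau2\|x-y\|^2$. This gives (2) with $\mu=\widetilde\mu/\tau$.

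A query at $y_t$ returns $G_t=f'(y_t)+\Delta_t$. Writing $\mathbb E_t$ for expectation conditional on the past and on $y_t$, we assume

$$\mathbb E_t\Delta_t=0,\qquad\mathbb E_t\|\Delta_t\|_*^2\le\sigma^2.\tag{4}$$

As in [2, 15], a rate is *uniformly optimal* if both its stochastic and its deterministic terms have the optimal order.

## 3 Bridged Regularized Dual Averaging Method

We first explain why neither iterate of ORDA is both accurate and reliably sparse. Take the Euclidean setting with $\mathcal X=\mathbb R^n$.

For $h=\lambda\|\cdot\|_1$, a coordinate of ORDA's output vanishes only if that coordinate of the latest subgradient lies in an interval of length $2\lambda$ determined by the past. If the noise in this coordinate is $Y\sim\mathcal N(0,\varsigma^2)$, the probability is at most $\Pr(|Y|\le\lambda)<1$, however long the method runs. The other iterate fails in accuracy.

**Proposition 1** *Let $h=0$, let $f$ be quadratic with Hessian $H\succ0$, and let the $\Delta_t$ be i.i.d. with covariance $\Sigma$. Run ORDA [2, Algorithm 1] with $\widetilde\mu=0$ and any step parameter $c>0$. Then*

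$$\lim_{t\to\infty}\mathbb E\|z_t-\mathbb Ez_t\|_2^2=\frac{\operatorname{tr}\Sigma}{26c^2},\qquad\liminf_{t\to\infty}\mathbb E\phi(z_t)-\phi^*\ge\frac{\operatorname{tr}(H\Sigma)}{52c^2}.$$

With $\tau=1$, $\sigma^2=\operatorname{tr}\Sigma>0$ and the value of $c$ recommended in [2], the limiting variance is $\|x_0-x^*\|_2^2/13$, regardless of the curvature or the noise level. All proofs are in the Appendix.

---

**Algorithm 1** Bridged Regularized Dual Averaging (BRDA)

**Input Parameters:** $x_0\in\mathcal X$, $\gamma>0$, and a schedule $0=A_0<A_1<\dots<A_N=1$.

**Initialization:** Set $z_0=x_0$, $\;a_t=A_t-A_{t-1}$, and $\;\theta_t=\dfrac{a_t}{A_t(1-A_{t-1})}$.

**Iterate** for $t=1,\dots,N$:

1. $y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$.
2. Query $G_t$ at $y_t$.
3. Compute $z_t$ from (3) with $\gamma_t=\gamma$.
4. $x_t=(1-\theta_t)x_{t-1}+\theta_tz_t$.

**Output:** $z_N$.

---

With $\theta_t=a_t/A_t$, Algorithm 1 would be ordinary accelerated dual averaging [19, 20]. The new factor $1/(1-A_{t-1})$ shortens the memory of $x_t$ as the remaining weight runs out. Since

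$$1-\theta_t=\frac{A_{t-1}(1-A_t)}{A_t(1-A_{t-1})},\tag{5}$$

we have $0<\theta_t\le1$ and $\theta_1=\theta_N=1$. The two sequences therefore meet at both ends, which gives the method its name. In particular, $x_N=z_N$.

The shorter memory breaks the usual proof. We restore it by replacing the comparison point $x^*$ with $(1-A_t)x^*+A_tx_t$, which moves from the minimizer to the output.

### 3.1 Convergence Rate

We begin with a bound for a general schedule. Define

$$\Gamma_t=\gamma+\mu A_t,\qquad q_t=\frac{a_t^2}{(1-A_{t-1})(\Gamma_{t-1}-La_t\theta_t)},\qquad Q=\sum_{t=1}^Nq_t.$$

The bound also controls the linearization errors, which we need in Section 4. Let

$$e_t=f(x^*)-f(y_t)-\langle f'(y_t),x^*-y_t\rangle-\mu V(x^*,y_t)\ge0,\qquad\mathcal E_N=\phi(z_N)-\phi^*+\sum_{t=1}^Na_te_t.$$

**Theorem 1** *If $\Gamma_{t-1}>La_t\theta_t$ for all $t$, then*

$$\mathbb E\phi(z_N)-\phi^*\le\mathbb E\,\mathcal E_N\le\epsilon_N:=\gamma V_*+\tfrac12(\sigma+M)^2Q.\tag{6}$$

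It is convenient to describe schedules by angles, with $A_t=\sin^2\alpha_t$.

**Corollary 1** *Let $\mu=0$, $L+\sigma+M>0$, and let $D>0$ satisfy $D\ge V_*$. Set $\alpha_t=\frac{\pi t}{2N}$ and $\gamma=\frac{\pi^2L}{N^2}+\beta$, where $\beta=\frac{\pi(\sigma+M)}{2\sqrt{ND}}$. Then*

$$\epsilon_N\le\frac{\pi^2LD}{N^2}+\frac{\pi(\sigma+M)\sqrt D}{\sqrt N}.\tag{7}$$

The corresponding constants for ORDA's output are $4\tau$ and $8\sqrt\tau$. Returning the sparse iterate thus costs at most a factor $\pi^2/4$ in the first term of the bound, and nothing in the second.

**Corollary 2** *Let $\mu>0$ and $r=\frac16\sqrt{\mu/(L+\mu)}$. Set $\alpha_0=0$, $\alpha_N=\frac\pi2$,*

$$\alpha_{t-1}=\alpha_t-\min\{\pi/N,\;r\alpha_t\}\quad(t=N,\dots,2),$$

*and $\gamma=2(L+\mu)A_1$. Then $Q\le\frac{54}{\mu N}$ and*

$$\epsilon_N\le6(L+\mu)V_*\,e^{-rN}+\frac{27(\sigma+M)^2}{\mu N}.\tag{8}$$

Both schedules depend on $N$. If the budget is unknown, one can run the method with $N=1,2,4,\dots$ and report the last completed run. The intermediate iterates, however, cannot all be optimal.

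**Proposition 2** *Fix $N\ge2$, $L,R>0$ and $\sigma=LRN^{-3/2}$. Consider (3) with $\mu=0$, deterministic $a_t\ge0$, deterministic nondecreasing $\gamma_t>0$, and any rule for choosing the queries. Suppose that*

$$\mathbb E\phi(z_t)-\phi^*\le K\Big(\frac{LR^2}{t^2}+\frac{\sigma R}{\sqrt t}\Big)\quad\text{for all }1\le t\le N$$

*on every Euclidean problem with $\mathcal X=\mathbb R$, $h=0$, $M=0$ and $|x^*-x_0|\le R$. Then $K=\Omega(N^{1/3}/\ln^{2/3}N)$.*

### 3.2 High Probability Bounds

We now strengthen (4) with the light-tail condition [14]

$$\mathbb E_t\exp\{\|\Delta_t\|_*^2/\sigma^2\}\le e.\tag{9}$$

**Theorem 2** *Under (9) and the condition of Theorem 1, with probability at least $1-\delta$,*

$$\mathcal E_N\le\epsilon_N(\delta):=2\gamma V_*+2Q\big(M^2+\sigma^2+4\sigma^2\ln(1/\delta)\big).$$

No bound on the iterates is assumed. For strongly convex loss, the deviation term is $O(\frac{\sigma^2\ln(1/\delta)}{\mu N})$, whereas the bound stated in [2] is of order $1/\sqrt N$.

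## 4 Sparsity Recovery

In this section $\mathcal X=\mathbb R^n$, the norm is Euclidean, $V(x,y)=\frac12\|x-y\|^2$ and $x_0=0$. We take $h(x)=\lambda\sum_{i\in I}|x_i|$, where $I$ is a known set of penalized coordinates.

Choose $p^*\in\partial f(x^*)$ with $-p^*\in\partial h(x^*)$. For a margin $0<m\le\lambda$, call $i\in I$ *inactive* if $|p_i^*|\le\lambda-m$. Inactive coordinates vanish in $x^*$. Let $\mathrm{FP}$ be the number of inactive coordinates that are nonzero in $z_N$, and put $\Lambda=L+\gamma+\mu$.

**Theorem 3** *Under the condition of Theorem 1,*

$$\mathbb E\,\mathrm{FP}\le\frac{3(M^2+2\Lambda\epsilon_N)}{m^2}.$$

*If $h$ is instead $\lambda$ times the nuclear norm, the same bound holds for $\mathbb E(\operatorname{rank}z_N-r_m)_+$, where $r_m$ is the number of singular values of $p^*$ above $\lambda-m$.*

For smooth loss ($M=0$), the bound is $O(1/\sqrt N)$ in the convex case and $O(1/N)$ in the strongly convex case. The convex case needs neither a unique minimizer nor a growth condition.

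Exact recovery also requires the nonzero coordinates to matter. Call $i\in I$ *essential* if $\phi(x)\ge\phi^*+m^2/L$ whenever $x_i=0$. Call the problem *$m$-separated* if every $i\in I$ is inactive or essential. To *recover the support* is to determine $\{i\in I:x_i^*\ne0\}$.

**Theorem 4** *Consider $m$-separated problems with $M=0$ and noise satisfying (9), and let $\delta\le1/8$.*

*(a) Suppose $\|x^*\|\le R$ and $m\le LR/12$. The nonzero coordinates of the BRDA output recover the support with probability at least $1-\delta$ for*

$$N=O\Big(\frac{LR}{m}+\frac{\sigma^2L^2R^2}{m^4}\ln\frac1\delta\Big).$$

*In the worst case over these problems, every method needs a number of queries of the order of the second term. Every deterministic method also needs at least $\frac{LR}{24m}-1$ queries.*

*(b) Suppose $\mu>0$. The same guarantee holds for*

$$N=O\Big(\sqrt{\frac L\mu}\,\ln\Big(2+\frac{L\|x^*\|}{m}\Big)+\frac{L\sigma^2}{\mu m^2}\ln\frac1\delta\Big).$$

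*If $L\ge8\mu$, every method needs a number of queries of the order of the second term in the worst case.*

Estimating one gradient to accuracy $m$ takes only about $\sigma^2/m^2$ samples. The larger cost in Theorem 4 comes from locating the point at which that gradient must be estimated.

## 5 Related Works

Table 1 compares methods by the form of their output and by whether their rates are uniformly optimal.

| Method | Output | Convex | Strongly convex |
|---|---|---|---|
| RDA, last iterate [5, 10] | DA | NO | NO |
| Mirror descent, single iterate [11, 13] | Prox | NO | NO |
| Sparse online-to-batch [22] | Batch | NA | NO |
| AC-RDA [20] | Avg | YES | NA |
| AC-SA and multi-stage AC-SA [7] | Avg | YES | YES |
| ORDA and multi-stage ORDA [2] | Prox | YES | YES |
| OptISTA [9] | Prox | only $\sigma=M=0$ | NA |
| **BRDA** | **DA** | **YES** | **YES** |

Table 1: DA is a dual averaging iterate and Avg is an average of iterates. Prox and Batch are proximal steps using one subgradient and an averaged batch, respectively. NA means not analyzed.

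**Identification.** Lee and Wright [10] proved that RDA identifies the optimal manifold at a strong local minimizer. Their failure probabilities, along a dense subsequence, are $O(t^{-1/4})$ in general and $O(\sqrt{\ln t/t})$ under strong convexity. Duchi and Ruan [5] proved almost sure identification for a variant. Deducing sparsity from convergence of the averaged gradient comes from these works, and bounding a dual error by a gap is the principle behind safe screening [6]. For smooth losses, sparsity can also be improved by post-processing with an averaged gradient [22]. None of these works gives an accelerated rate for (3).

**Last iterates.** The individual iterates in [3, 16] are running averages of proximal points. Horizon-dependent steps make the last subgradient iterate optimal [8, 21]. Liu and Zhou [13] treat composite mirror descent under a condition like (2), with the non-accelerated term $L/N$. Our moving comparison point adapts the technique of Zamani and Glineur [21], which is also used in [13] and has a precursor in [17]. The new step is the choice of $\theta_t$ that makes this technique compatible with acceleration.

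The closest accelerated method is OptISTA [9], whose long proximal steps also rise and fall and whose sequences meet at the last iteration. It has a better constant than (7), but it is deterministic, smooth and Euclidean, and it chains proximal steps instead of using (3).

**Other ingredients.** Two-phase schedules like that of Corollary 2 appear in [1, 18], and [1] obtains the strongly convex rate without knowing $\sigma$ for smooth unregularized problems. The proof of Theorem 2 follows the moment generating function technique of [12].

## 6 Conclusions and Future Works

The dual averaging iterate of ORDA need not converge. With bridged coefficients, it is uniformly optimal at a prescribed horizon, and for smooth convex losses it recovers the support with the optimal number of queries.

Our study is purely theoretical, and three questions remain. We do not know whether the constant $\pi^2$ in (7) can be reduced for outputs of the form (3). Proposition 2 does not determine the best rate that can hold at every iteration. Finally, the lower bounds in Theorem 4 use unpenalized coordinates, and the term $LR/m$ is proved necessary only for deterministic methods.

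## References

[1] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. In *NeurIPS*, 2019.

[2] X. Chen, Q. Lin, and J. Peña. Optimal regularized dual averaging methods for stochastic optimization. In *NIPS*, 2012.

[3] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

[4] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

[5] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 2021.

[6] O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. In *ICML*, 2015.

[7] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. *SIAM Journal on Optimization*, 2012 and 2013.

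[8] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. In *COLT*, 2019.

[9] U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

[10] S. Lee and S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 2012.

[11] Y. Lei, P. Yang, K. Tang, and D.-X. Zhou. Optimal stochastic and online learning with individual iterates. In *NeurIPS*, 2019.

[12] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. In *ICML*, 2023.

[13] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

[14] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

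[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 2015.

[17] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *ICML*, 2013.

[18] S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

[19] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[20] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[21] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[22] W. Zhang, L. Zhang, Y. Hu, R. Jin, D. Cai, and X. He. Sparse learning for stochastic composite optimization. In *AAAI*, 2014.

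## Appendix

### A Proof of Theorem 1

Subtract a constant from $f$ so that $\phi^*=0$. Put

$$B_t=1-A_t,\qquad b_t=\frac{a_t}{B_{t-1}}=A_t\theta_t,\qquad d_t=\|z_t-z_{t-1}\|,$$

and define the convex function

$$\ell_t(x)=f(y_t)+\langle f'(y_t),x-y_t\rangle+h(x)+\mu V(x,y_t).$$

By (2), $\ell_t\le\phi$ on $\mathcal X$. Also $\ell_t(x^*)=-e_t$.

Let $D_t$ be the objective in (3) minus its minimum, so that $D_0=\gamma V(\cdot,x_0)$. Each $D_t$ is $\Gamma_t$-strongly convex and vanishes at its minimizer $z_t$. Hence, for $x\in\mathcal X$,

$$D_t(x)\ge\tfrac12\Gamma_t\|x-z_t\|^2.\tag{10}$$

Directly from (3),

$$D_t(x)=D_{t-1}(x)-D_{t-1}(z_t)+a_t\big[\ell_t(x)-\ell_t(z_t)+\langle\Delta_t,x-z_t\rangle\big].\tag{11}$$

Set $u_t=B_tx^*+A_tx_t$ and

$$P_t=A_t\phi(x_t)+\sum_{i\le t}a_ie_i+\frac{D_t(u_t)}{B_t},$$

where the last term is defined to be zero at $t=N$. All three terms are nonnegative. We have $P_0=\gamma V_*$, and $P_N=\mathcal E_N$ because $x_N=z_N$.

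*Moving the comparison point.* By (5),

$$u_t=\frac{B_t}{B_{t-1}}u_{t-1}+\frac{a_t}{B_{t-1}}z_t,$$

which is a convex combination. Since $D_t$ is convex and $D_t(z_t)=0$,

$$\frac{D_t(u_t)}{B_t}\le\frac{D_t(u_{t-1})}{B_{t-1}}.$$

This also holds at $t=N$, where the left side is zero by convention. Apply (11) at $x=u_{t-1}$. Bound $D_{t-1}(z_t)$ by (10), and use $\ell_t(u_{t-1})\le-B_{t-1}e_t+A_{t-1}\ell_t(x_{t-1})$. This gives

$$\frac{D_t(u_t)}{B_t}+a_te_t\le\frac{D_{t-1}(u_{t-1})}{B_{t-1}}-\frac{\Gamma_{t-1}d_t^2}{2B_{t-1}}+b_t\big[A_{t-1}\ell_t(x_{t-1})-\ell_t(z_t)+\langle\Delta_t,u_{t-1}-z_t\rangle\big].\tag{12}$$

*Bounding the objective.* Since $x_t-y_t=\theta_t(z_t-z_{t-1})$, the upper bound in (2) gives $\phi(x_t)\le\ell_t(x_t)+\frac L2\theta_t^2d_t^2+M\theta_td_t$. Multiplying by $A_t$ and using the convexity of $\ell_t$,

$$A_t\phi(x_t)\le(A_t-b_t)\ell_t(x_{t-1})+b_t\ell_t(z_t)+b_t\big(\tfrac L2\theta_td_t^2+Md_t\big).\tag{13}$$

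*Combining.* Add (12) and (13). The terms $\ell_t(z_t)$ cancel, and the coefficient of $\ell_t(x_{t-1})$ is $A_t-b_tB_{t-1}=A_{t-1}\ge0$. Use $\ell_t\le\phi$ and put $w_t=b_t(u_{t-1}-z_{t-1})$. Then

$$P_t\le P_{t-1}+\langle\Delta_t,w_t\rangle+\frac{a_t(M+\|\Delta_t\|_*)d_t-\frac12(\Gamma_{t-1}-La_t\theta_t)d_t^2}{B_{t-1}}.$$

Maximizing over $d_t$ yields

$$P_t\le P_{t-1}+\langle\Delta_t,w_t\rangle+\tfrac12q_t(M+\|\Delta_t\|_*)^2.\tag{14}$$

The vector $w_t$ is determined by the past. By (10) and $D_{t-1}(u_{t-1})\le B_{t-1}P_{t-1}$,

$$\|w_t\|^2\le\frac{2b_t^2B_{t-1}}{\Gamma_{t-1}}P_{t-1}\le2q_tP_{t-1}.\tag{15}$$

By induction, each $P_t$ is integrable and $\mathbb E\langle\Delta_t,w_t\rangle=0$. Since $\mathbb E(M+\|\Delta_t\|_*)^2\le(M+\sigma)^2$, summing (14) proves (6). ∎

### B Proofs of Corollaries 1 and 2

Write $\rho_t=\alpha_t-\alpha_{t-1}>0$. We have $a_t=\sin\rho_t\,\sin(\alpha_t+\alpha_{t-1})$ and

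$$0\le\sin(\alpha_t+\alpha_{t-1})=2\sin\alpha_t\cos\alpha_{t-1}-\sin\rho_t\le2\sqrt{A_tB_{t-1}}.$$

Therefore

$$a_t\theta_t=\frac{a_t^2}{A_tB_{t-1}}<4\rho_t^2.\tag{16}$$

*Corollary 1.* By (16), $a_t\theta_t<\pi^2/N^2$, so $\gamma-La_t\theta_t$ is positive and at least $\beta$. Let $A(s)=\sin^2\frac{\pi s}{2N}$. By Cauchy–Schwarz and the monotonicity of $A$,

$$\sum_t\frac{a_t^2}{B_{t-1}}\le\int_0^N\frac{A'(s)^2}{1-A(s)}\,ds=\frac{\pi^2}{N^2}\int_0^NA(s)\,ds=\frac{\pi^2}{2N}.$$

Thus $Q\le\pi^2/(2\beta N)$ for any $\beta>0$, and substitution in (6) gives (7). If $\sigma+M=0$, the second term of (6) is absent. ∎

*Corollary 2.* All of $\alpha_1,\dots,\alpha_N$ are positive, so fewer than $N/2$ of the $N-1$ backward steps subtract $\pi/N$. At least $(N-1)/2$ steps therefore multiply the angle by $1-r$. As $r\le1/6$,

$$A_1\le\alpha_1^2\le\tfrac{\pi^2}{4}(1-r)^{N-1}\le3e^{-rN}.$$

Hence $\gamma\le6(L+\mu)e^{-rN}$.

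For $t=1$, we have $\Gamma_0-La_1\theta_1=(L+2\mu)A_1>0$. Using $re^{-rN}\le1/(eN)$,

$$q_1=\frac{A_1}{L+2\mu}\le\frac{108r^2e^{-rN}}{\mu}\le\frac7{\mu N}.$$

For $t\ge2$, we have $\alpha_{t-1}\ge(1-r)\alpha_t$, so concavity of the sine gives $A_{t-1}\ge\frac{25}{36}A_t$. By (16) and $\alpha_t\le\frac\pi2\sin\alpha_t$,

$$La_t\theta_t\le4Lr^2\alpha_t^2\le\tfrac{\pi^2}{36}\mu A_t.$$

Thus $\Gamma_{t-1}-La_t\theta_t\ge0.42\,\mu A_t$, and (16) gives $q_t\le4\rho_t^2/(0.42\,\mu)$. Since $\sum_{t\ge2}\rho_t^2\le\frac\pi N\cdot\frac\pi2$, these terms sum to at most $47/(\mu N)$. So $Q\le54/(\mu N)$, and (8) follows from (6). ∎

### C Proof of Theorem 2

By (14) and (15), the theorem is a case of the following lemma.

**Lemma 1** *Assume (4) and (9). Let $q_t>0$ be constants with sum $Q$, let $P_t\ge0$ be adapted with $P_0$ constant, and let $w_t$ be determined by the past. Suppose*

$$P_t\le P_{t-1}+\langle\Delta_t,w_t\rangle+q_t(M^2+\|\Delta_t\|_*^2),\qquad\|w_t\|^2\le2q_tP_{t-1}.$$

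*Then $P_N\le2P_0+2Q(M^2+\sigma^2+4\sigma^2\ln(1/\delta))$ with probability at least $1-\delta$.*

*Proof.* If $\mathbb EY=0$ and $\mathbb Ee^{Y^2}\le e$, then $\mathbb Ee^{sY}\le e^{s^2}$ for all $s$. For $|s|\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. For $|s|>1$, it follows from $sY\le(s^2+Y^2)/2$ and Jensen's inequality.

Consequently, for $0\le s\le1/(2\sigma^2q_t)$,

$$\mathbb E_te^{2s\langle\Delta_t,w_t\rangle}\le e^{8s^2\sigma^2q_tP_{t-1}},\qquad\mathbb E_te^{2sq_t\|\Delta_t\|_*^2}\le e^{2sq_t\sigma^2}.$$

By Cauchy–Schwarz,

$$\mathbb E_te^{sP_t}\le\exp\{(s+4\sigma^2q_ts^2)P_{t-1}+sq_t(M^2+\sigma^2)\}.$$

Take $s_t=[4\sigma^2(Q+q_1+\dots+q_t)]^{-1}$. Then $s_{t-1}-s_t=4\sigma^2q_ts_ts_{t-1}\ge4\sigma^2q_ts_t^2$. Iterating gives

$$\mathbb Ee^{s_NP_N}\le\exp\{s_0P_0+s_0Q(M^2+\sigma^2)\}.$$

Since $s_0=2s_N$ and $1/s_N=8\sigma^2Q$, Markov's inequality completes the proof. ∎

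### D Proof of Theorem 3

Put $g=\sum_ta_t(G_t-\mu y_t)$, $g^*=p^*-\mu x^*$ and $S_t=\sum_{i\le t}a_i\Delta_i$. Since $\sum_ta_t=1$,

$$z_N=\arg\min_x\Big\{\langle g,x\rangle+h(x)+\frac{\gamma+\mu}2\|x\|^2\Big\}.$$

For $i\in I$, the coordinate $(z_N)_i$ is therefore nonzero exactly when $|g_i|>\lambda$. An inactive coordinate has $|g_i^*|=|p_i^*|\le\lambda-m$. So each false positive has $|g_i-g_i^*|>m$, and

$$\mathrm{FP}\le\|g-g^*\|^2/m^2.\tag{17}$$

The function $\phi-\ell_t$ is nonnegative and equals $e_t$ at $x^*$. Put $v_t=g^*-(f'(y_t)-\mu y_t)$. The upper bound in (2), applied at $x^*$ with the subgradient $p^*$, gives for every $d\in\mathbb R^n$

$$0\le(\phi-\ell_t)(x^*+d)\le e_t+\langle v_t,d\rangle+\tfrac L2\|d\|^2+M\|d\|.$$

Minimizing over $d$ yields $\|v_t\|\le M+\sqrt{2Le_t}$. Since $g-g^*=S_N-\sum_ta_tv_t$, Jensen's inequality gives

$$\|g-g^*\|\le M+\sqrt{2L\mathcal E_N}+\|S_N\|.\tag{18}$$

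The definition of $q_t$ implies $a_t^2\le(\gamma+\mu)q_t$. Hence $\mathbb E\|S_N\|^2\le\sigma^2(\gamma+\mu)Q\le2(\gamma+\mu)\epsilon_N$. Squaring (18) and applying Theorem 1 proves the first claim.

For the nuclear norm, $\operatorname{rank}z_N$ is the number of singular values of $g$ above $\lambda$. Let $x^*=U\Xi W^\top$ be a compact singular value decomposition. Optimality gives $-p^*=\lambda UW^\top+Z$ with $U^\top Z=0$ and $ZW=0$. Then $-g^*=U(\lambda\,\mathrm{Id}+\mu\Xi)W^\top+Z$ also has exactly $r_m$ singular values above $\lambda-m$. Mirsky's inequality for ordered singular values, $\sum_j(s_j(g)-s_j(g^*))^2\le\|g-g^*\|_F^2$, now gives (17) with $(\operatorname{rank}z_N-r_m)_+$ on the left. The rest is unchanged. ∎

### E Proof of Theorem 4

*Upper bounds.* Let $\epsilon=\epsilon_N(\delta/2)$. Lemma 1 applies to $\|S_t\|^2$, with $w_t=2a_tS_{t-1}$ and with $2a_t^2\le2(\gamma+\mu)q_t$ in place of $q_t$. Together with Theorem 2, it shows that with probability at least $1-\delta$,

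$$\mathcal E_N\le\epsilon,\qquad\|S_N\|^2\le2(\gamma+\mu)\epsilon.$$

On this event, (18) gives $\|g-g^*\|\le2\sqrt{\Lambda\epsilon}$. If $4\Lambda\epsilon\le m^2$, all inactive coordinates of $z_N$ vanish. Also $\phi(z_N)-\phi^*<m^2/L$, so no essential coordinate vanishes.

For (a), use the schedule of Corollary 1 with $\beta=\frac\sigma R\sqrt{\ln(2/\delta)/N}$. Both $\epsilon$ and $\gamma R^2$ are then

$$O\Big(\frac{LR^2}{N^2}+\sigma R\sqrt{\frac{\ln(2/\delta)}N}\Big).$$

The stated $N$ makes them at most $m^2/(8L)$. Then $\gamma\le L$, so $\Lambda\le2L$ and $4\Lambda\epsilon\le m^2$.

For (b), use Corollary 2. Here $\mu\le L$ and $\gamma\le4L$, so $\Lambda\le6L$. The stated $N$ makes $\epsilon\le m^2/(24L)$.

*A pair of instances.* Use a penalized scalar $x$ and an unpenalized vector $w$. Let $b=4m/L$ and

$$f_\pm(x,w)=\tfrac L4(x-s(w))^2+k_\pm(w)-\lambda x,\qquad h=\lambda|x|,$$

where $s$ is linear and the convex quadratics $k_\pm$ satisfy

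$$\min\{k_\pm(w):s(w)=\xi\}=\tfrac L4(\xi\mp b)^2.\tag{19}$$

Minimizing over $w$ leaves $\frac L8(x\mp b)^2+2\lambda\max\{-x,0\}$.

For the plus sign, the optimum has $x=s(w)=b$, and imposing $x=0$ costs $2m^2/L$. So $x$ is essential. For the minus sign, the optimum has $x=0$ and $s(w)=-b/2$, where $\partial_xf_-=m-\lambda$. So $x$ is inactive. Both instances are $m$-separated, and recovering the support distinguishes them.

*The stochastic terms.* Take $w\in\mathbb R$, $s(w)=\varepsilon w$ and $k_\pm=\frac L4(\varepsilon w\mp b)^2$, with $0<\varepsilon^2\le1/2$. The Hessian of $f_\pm$ has trace at most $L$ and determinant $L^2\varepsilon^2/4$, so its eigenvalues lie in $[L\varepsilon^2/4,L]$. Both minimizers have norm at most $8m/(L\varepsilon)$.

The two gradients differ only in the $w$ coordinate, by the constant $4m\varepsilon$. Add $\mathcal N(0,\sigma^2/4)$ noise to that coordinate, which satisfies (9). By the chain rule, the Kullback–Leibler divergence between the two transcripts of any $N$-query method is $\mathrm{KL}=32Nm^2\varepsilon^2/\sigma^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore

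$$N\ge\frac{\sigma^2}{32m^2\varepsilon^2}\ln\frac1{4\delta}.$$

Choose $\varepsilon=8m/(LR)$ for (a), and $\varepsilon^2=4\mu/L$ for (b).

*The deterministic term.* We use a resisting oracle [15] on a chain explored from both ends. Let $K=2N+2$, let $v_1,\dots,v_K$ be orthonormal in $\mathbb R^{3N+2}$, and write $w_j=\langle v_j,w\rangle$. Put $s(w)=w_1/(2\sqrt K)$, $p=2\sqrt K\,b$ and

$$k_\pm(w)=\frac L{16}\Big[\sum_{j<K,\;j\ne N+1}(w_j-w_{j+1})^2+(w_{N+1}\mp w_{N+2})^2+(w_K-p)^2\Big].$$

For fixed $w_1$, the minimum makes the $K$ squares equal and has value $\frac L{16K}(w_1\mp p)^2$. This is (19).

The Hessian of $k_\pm$ has norm at most $L/2$. The Hessian quadratic form of the first term of $f_\pm$ is at most $Lx^2+\frac L4\|w\|^2$. Hence $f_\pm$ is $L$-smooth. The minimizer with $w$ in the span of the $v_j$ has $|x|\le b$ and all $|w_j|\le p$, so its norm is at most $3Kb=12Km/L$. This is at most $R$ when $N\le\frac{LR}{24m}-1$.

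Fix $v_1$ and $v_K$ at the start. On receiving query $t\le N$, choose $v_{t+1}$ and $v_{K-t}$ orthogonal to the earlier vectors and to the $w$-parts of queries $1,\dots,t$. The dimension allows this. Query $t$ then has $w_j=0$ for $t<j\le K-t$. Its exact gradient depends only on the vectors chosen so far, and the middle square contributes nothing. Both instances thus give the same $N$ answers, and a deterministic method fails on one of them. ∎

### F Proof of Proposition 1

Here we use the indexing of [2], with $\gamma_t=c(t+1)^{3/2}+\tau\Gamma$ for constants $\tau$ and $\Gamma$. In this setting ORDA reads

$$\gamma_{t+1}(z_{t+1}-x_0)=\gamma_t(z_t-x_0)-\tfrac{t+1}2G_t,\qquad y_{t+1}=\tfrac{t+1}{t+3}\big(y_t-\tfrac{\tau}{\gamma_t}G_t\big)+\tfrac2{t+3}z_{t+1}.$$

Project onto a unit eigenvector of $H$, with eigenvalue $\kappa$ and noise variance $\varsigma^2$. Let $\tilde z_t$ and $\tilde y_t$ be the centered projections. Put $p_t=\frac12\sqrt{\kappa/c}\;t^{1/4}\tilde y_t$ and $\omega_t=\sqrt{\kappa/c}\;t^{-3/4}$. Expanding the deterministic coefficients gives

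$$\begin{pmatrix}\tilde z_{t+1}\\p_{t+1}\end{pmatrix}=\left[\begin{pmatrix}1-\frac3{2t}&-\omega_t\\\omega_t&1-\frac7{4t}\end{pmatrix}+O(t^{-3/2})\right]\begin{pmatrix}\tilde z_t\\p_t\end{pmatrix}+\begin{pmatrix}-\frac{1+O(1/t)}{2c\sqrt t}\\O(t^{-5/4})\end{pmatrix}\Delta_t.$$

Let $s=\varsigma^2/(4c^2)$, $E_t=\mathbb E(\tilde z_t^2+p_t^2)$ and $\zeta_t=\mathbb E(\tilde z_t+\mathrm ip_t)^2$, so that $|\zeta_t|\le E_t$. Up to errors $O(t^{-3/2}(1+E_t))$,

$$E_{t+1}=\Big(1-\frac{13}{4t}\Big)E_t+\frac{s+\operatorname{Re}\zeta_t/4}{t},\qquad\zeta_{t+1}=\Big(1-\frac{13}{4t}+2\mathrm i\omega_t\Big)\zeta_t+\frac{s+E_t/4}{t}.\tag{20}$$

We use the following elementary fact. Suppose $r_t\ge0$ and $r_{t+1}\le(1-\frac2t)r_t+\frac{\xi_t}{t}$ for large $t$. If $\xi_t$ is bounded then so is $r_t$, and if $\xi_t\to0$ then $r_t\to0$.

The first recursion in (20) and $|\zeta_t|\le E_t$ show that $E_t$ is bounded. Hence $E_{t+1}-E_t=O(1/t)$. The quantity $k_t=\frac{s+E_t/4}{2\mathrm i\omega_tt}$ is therefore $O(t^{-1/4})$, with increments $O(t^{-5/4})$. The second recursion becomes

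$$\zeta_{t+1}+k_{t+1}=\Big(1-\frac{13}{4t}+2\mathrm i\omega_t\Big)(\zeta_t+k_t)+O(t^{-5/4}).$$

The multiplier has modulus $1-\frac{13}{4t}+O(t^{-3/2})$, so $\zeta_t\to0$. Applying the same fact to $|E_t-4s/13|$ gives $E_t\to4s/13$. Thus

$$\mathbb E\tilde z_t^2=\frac{E_t+\operatorname{Re}\zeta_t}2\to\frac{\varsigma^2}{26c^2}.$$

Summing over an eigenbasis proves the first claim. Summing with weights $\kappa/2$ and dropping the nonnegative bias term proves the second. ∎

### G Proof of Proposition 2

Here $z_t=x_0-\gamma_t^{-1}\sum_{i\le t}a_iG_i$. Put $\eta_t=a_t/\gamma_t$ and $S=\sum_{t\le N}\eta_t$.

First take $f(x)=\frac L2(x-x_0)^2$ with independent noise uniform on $\{\pm\sigma\}$. The conditional variance of $z_t$ is $\eta_t^2\sigma^2$, so its expected error is at least $\frac L2\eta_t^2\sigma^2$. The assumed bound and $\sigma=LRN^{-3/2}$ give

$$LS\le\sqrt{2K}\,N^{3/2}\sum_{t\le N}\big(t^{-1}+N^{-3/4}t^{-1/4}\big)\le\sqrt{2K}\,N^{3/2}(\ln N+3).$$

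Next, as in [4], take exact gradients of the $L$-smooth Huber function with minimum value zero at $x^*=x_0+R$ and maximal slope $g=R/(2S+1/L)$. It satisfies $f(x)\ge g|x-x^*|-g^2/(2L)$. Since $\gamma_t$ is nondecreasing, $|z_N-x_0|\le gS$. Hence

$$\frac{2KLR^2}{N^2}\ge f(z_N)\ge g(R-gS)-\frac{g^2}{2L}=\frac{LR^2}{4LS+2}.$$

Combining the two bounds gives $N^2\le4K+12K^{3/2}N^{3/2}(\ln N+3)$, so $K=\Omega(N^{1/3}/\ln^{2/3}N)$. ∎
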